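# Beyond the Sample Covariance: Set-Membership Estimation that Adapts to Unknown I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set-membership estimation for nonlinear systems that are linear in the unknown parameters and driven by causal inputs and i.i.d. noise. For sub-Gaussian noise of known covariance, Brändle et al. obtained uncertainty sets of radius $\mathcal O(N^{-1/4})$ from $N$ samples. We construct sets that use no information about the noise law and, with high probability, contain the true parameters at all times. Without any excitation assumption, we bound the centered prediction errors of every model in the set by a modulus of the actual noise law. If the regressors grow at most polynomially and satisfy a small-ball excitation condition with known constants, a refined set has radius $\mathcal O(N^{-1/2})$ for every law, and $\mathcal O(N^{-1})$ for half-normal noise. If, in addition, the regressors have bounded mean square and the noise has independent log-concave components, its order in $N$ is optimal even among methods that know the law. The sets can be enclosed in quadratic matrix inequalities, at a computational cost exponential in the dimension.

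## I. Introduction

A robust controller is only as good as the uncertainty description it is designed for. Set-membership estimation (SME) obtains this description by keeping every parameter whose residuals lie in a prescribed noise set. Once the result is enclosed in a quadratic matrix inequality (QMI), standard synthesis tools apply [2]. For noise with known bounded support and enough mass near the boundary, the set shrinks like $1/N$ up to logarithms [3], [4].

Brändle, Chatzikiriakos, Iannelli and Allgöwer [1] treat unbounded noise by constraining its sample covariance. They assume sub-Gaussian noise of known covariance, two-sided persistency of excitation (PE), and root-$N$ convergence of least squares. They prove a radius of $\mathcal O(N^{-1/4})$ and ask whether it can be improved. The benchmark for any improvement is $N^{-1/2}$. Self-normalized bounds attain this rate given a sub-Gaussian constant [5], and sign-perturbed sums attain it for symmetric sub-Gaussian noise and exogenous regressors [6], [7].

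The shape of the noise law can permit faster rates, as is classical for autoregressions with positive innovations [8]. Adaptation to an unknown symmetric law was studied in [9]. For symmetric log-concave laws, the Hellinger modulus is attained in location estimation up to logarithms [10] and without them [11], and Hellinger modulus rates are available in linear regression [12]. The works [9]–[12] give point estimates from independent samples. Their error bounds involve the unknown law, whereas a controller needs a set that is computed from the data and remains valid whatever the law.

*Contribution:* We give such a set for systems that are linear in the parameters, allowing feedback and any i.i.d. noise. Theorem 2 bounds its centered prediction errors along every trajectory, with no moment, symmetry, PE or least-squares assumption. Under a small-ball excitation condition this yields parameter rates. Theorem 3 removes their logarithmic factors when the excitation constants are known. Two lower bounds follow. One applies to all methods, for noise with independent log-concave components. The other shows that a noise set which ignores the regressors cannot improve the rate of [1] in general.

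Several ingredients are borrowed. Inverting rank tests goes back to [14], and testing candidates through interval counts is used in [10]. Our modulus is a finite-shift relative of the monotone-score information of [13]. The refinement combines tests between net points [15] with two-sample betting statistics [16].

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms. The set $\Psi$ consists of all nondecreasing functions $\psi:\mathbb R\to[-1,1]$. A scalar added to a vector is added to each entry. Constants in $\mathcal O(\cdot)$ do not depend on $N$. Numerical constants are not optimized.

## II. Problem Setting

Consider the system
$$x_{t+1}=\theta_*z_t+w_t,\qquad z_t=\phi(x_t,u_t),\tag{1}$$
with a known lifting $\phi$ and an unknown matrix $\theta_*\in\mathbb R^{n_x\times n_z}$. Collecting $t=0,\dots,N-1$ as columns gives $X_N=\theta_*Z_N+W_N$. Throughout, $\delta\in(0,1)$ is a fixed failure probability.

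**Assumption 1.** There is a filtration $(\mathcal F_t)$ such that $x_t$ and $u_t$ are $\mathcal F_t$-measurable and $w_t$ is independent of $\mathcal F_t$. All $w_t$ have the same unknown law.

This allows any feedback, but it excludes inputs that anticipate the noise. The coverage statement of [1] does not need that restriction.

The set of [1] is $\{\theta:\|X_N-\theta Z_N\|\le\sqrt N+\kappa_\delta\}$ for a suitable constant $\kappa_\delta$. By [1, Theorem 3], its squared radius is $\mathcal O(N^{-1/2})$ under the assumptions listed above, where PE means that with probability at least $1-\delta$
$$c_3I\preceq\tfrac1NZ_NZ_N^\top\preceq c_4I.\tag{2}$$

Our bounds are stated in terms of how well a shift of the noise can be detected. For $\psi\in\Psi$ let
$$g_\psi(x,y)=\psi(x)-\psi(y)-\tfrac12\psi(x)^2-\tfrac12\psi(y)^2 .$$
This function takes values in $[-3,1]$, is nondecreasing in $x$, and is nonincreasing in $y$. For a real random variable $\xi$ define
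$$D(h)=\sup_{\psi\in\Psi}\mathbb E\,g_\psi(\xi+h,\xi-h),\qquad \omega(\varepsilon)=\sup\{h:D(h)\le\varepsilon\}.\tag{3}$$
The function $D$ is nondecreasing, takes values in $[0,1]$, and vanishes for $h\le0$. We write $D_a$ and $\omega_a$ when $\xi=a^\top w_t$.

**Lemma 1.**

a) If $\mathbb P[|\xi-\xi_0|\le\sigma]\ge\frac12$ for some $\xi_0$ and $\sigma>0$, then $\omega(\varepsilon)\le4\sigma\sqrt\varepsilon$ for $\varepsilon<\frac1{16}$.

b) If $\xi\ge\xi_0$ almost surely, then $D(h)\ge\frac12\mathbb P[\xi<\xi_0+2h]$.

c) Let $\xi$ have a log-concave density $f$, and put $H^2(s)=1-\int\sqrt{f(x)f(x-s)}\,dx$. Then $H$ is nondecreasing in $|s|$, and $H^2(2h)\le D(h)\le2H^2(2h)$ for $h\ge0$. Moreover, $\omega(\lambda\varepsilon)\le4\lambda\,\omega(\varepsilon)$ whenever $\lambda\ge1$ and $\lambda\varepsilon\le\frac34$.

*Proof:* a) For $0<h\le\sigma$, let $\psi(x)$ be $h/(8\sigma^2)$ times the projection of $x-\xi_0$ onto $[-2\sigma,2\sigma]$. The linear part of $\mathbb Eg_\psi$ is at least $h^2/(8\sigma^2)$ and the quadratic part is at most $h^2/(16\sigma^2)$. Hence $D(h)\ge h^2/(16\sigma^2)$.

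b) Take $\psi(x)=-\mathbf 1\{x<\xi_0+h\}$.

c) Put $f_\pm=f(\cdot\mp h)$. Then $\mathbb Eg_\psi=\int[\psi(f_+-f_-)-\frac12\psi^2(f_++f_-)]$. The pointwise maximizer $(f_+-f_-)/(f_++f_-)$ is nondecreasing by log-concavity. Thus $D(h)=\frac12\int(f_+-f_-)^2/(f_++f_-)$, which lies between $H^2(2h)$ and $2H^2(2h)$.

By Prékopa's theorem, $1-H^2$ is log-concave. It is also even and equals one at zero. This gives monotonicity and $1-H^2(4\lambda s)\le e^{-4\lambda H^2(s)}$. For $h>\omega(\varepsilon)$ it follows that $D(4\lambda h)>1-e^{-2\lambda\varepsilon}\ge\lambda\varepsilon$. ∎

Part a) applies to every law, so the modulus is never of larger order than $\sqrt\varepsilon$. By b), it is $\mathcal O(\varepsilon)$ when the density jumps at an end of the support.

## III. Set-Membership Estimation

We first build a noise set that is valid for every law. We then bound the resulting parameter set, derive its convergence speed, and compare it with what any method can achieve.

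### A. A distribution-free noise set

Under a wrong parameter, the residuals tend to be large at one end of the regressor range and small at the other. To detect this, define for $U,V\in\mathbb R^k$
$$G(U,V)=\max_{\psi\in\Psi}\sum_{i=1}^kg_\psi(U_i,V_i)\ \ge 0.\tag{4}$$
The maximizer is the isotonic least-squares fit of the labels $+1$ at the points $U_i$ and $-1$ at the points $V_i$. The statistic $G$ is nondecreasing in $U$, nonincreasing in $V$, and invariant under a common shift. We control it with the following classical result.

**Theorem 1** ([17, Ch. 2]). Let $\Pi$ be the Euclidean projection onto $\{y\in\mathbb R^k:y_1\le\dots\le y_k\}$ and let $\zeta\sim\mathcal N(0,I_k)$. Then $\|\Pi\zeta\|^2$ is a mixture of $\chi^2_l$ laws, where the random index $l$ satisfies $\mathbb Ex^l=\prod_{i=1}^k\frac{x+i-1}{i}$.

Taking $x=2$ gives $\mathbb E\exp(\frac38\|\Pi\zeta\|^2)=k+1$.

**Lemma 2.** Let $(U_i,V_i)$, $i\le k$, be i.i.d. pairs whose two components both have the law of $\xi$.

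a) If $U_i$ and $V_i$ are independent, then $\mathbb Ee^{G(U,V)/8}\le k+1$.

b) For every $h$, $\mathbb Ee^{-G(U+h,V-h)/8}\le e^{-kD(h)/16}$.

*Proof:* a) Exchange $U_i$ and $V_i$ according to independent signs $\tau_i$. This shows that $G$ has the law of
$$\max_\psi\Big\{\sum_i\big[\tau_i\psi(U_i)-\tfrac12\psi(U_i)^2\big]+\sum_i\big[-\tau_i\psi(V_i)-\tfrac12\psi(V_i)^2\big]\Big\}.$$
Given $U$ and $V$, the maximum of each sum is bounded by a variable distributed as $\frac12\|\Pi\tau\|^2$. Cauchy–Schwarz gives $\mathbb Ee^{G/8}\le\mathbb Ee^{\|\Pi\tau\|^2/8}$. Take $\tau=\operatorname{sign}\zeta$, so that $\tau=\sqrt{\pi/2}\,\mathbb E[\zeta\mid\tau]$. Since $\|\Pi\cdot\|^2$ is convex, Jensen's inequality bounds the last expectation by $\mathbb Ee^{\pi\|\Pi\zeta\|^2/16}\le k+1$.

b) Fix $\psi$, evaluate at $(U_1+h,V_1-h)$, and put $q=\psi(U_1+h)^2+\psi(V_1-h)^2$. The variable $Y=g_{\psi/2}=\frac12g_\psi+\frac18q$ satisfies $Y^2\le q\le2$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{-Y/8}\le1-\frac1{16}\mathbb Eg_\psi$. Multiply over $i$ and optimize over $\psi$. ∎

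Feedback is handled by a form of Doob's optional skipping theorem [18].

**Lemma 3.** Let $S_1,\dots,S_r$ be disjoint random subsets of $\{t_0,\dots,N-1\}$ with $\{t\in S_l\}\in\mathcal F_t$, and fix $k_1,\dots,k_r$. List the noise at the first $k_l$ times of each $S_l$, padding with fresh independent copies if there are too few. Then all listed variables are i.i.d. with the law of $w_t$, and they are independent of $\mathcal F_{t_0}$.

*Proof:* Assign to each slot a bounded function with mean one under the noise law. The slot filled at time $t$, if any, is $\mathcal F_t$-measurable. Hence the running product of these functions is a martingale, and the complete product has conditional mean one given $\mathcal F_{t_0}$. Normalized indicators give the claim. ∎

We now define the noise set. For $N\ge2$ put
$$M=\Big\lceil N^2\max\{1,\max_{t<N}\|z_t\|\}\Big\rceil,\quad L_N=\log(3M),\quad \beta_N=(n_x+n_z+4)L_N+\log\tfrac1\delta .\tag{5}$$
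For each integer $M$, fix $1/M$-nets $\mathcal A_M$ and $\mathcal V_M$ of the unit spheres of $\mathbb R^{n_x}$ and $\mathbb R^{n_z}$. We choose them with at most $(3M)^{n_x}$ and $(3M)^{n_z}$ points, and such that $\mathcal A_M$ contains the coordinate vectors.

For $v\in\mathcal V_M$, sort the times by the distinct integer keys $N\lfloor N^2v^\top z_t\rfloor+t$. Let $J$ be the largest integer with $2(2^J-1)\le N$. For $0\le j<J$, let $S_j^+$ contain the times of ranks $2^j,\dots,2^{j+1}-1$ from the top, and $S_j^-$ those of the same ranks from the bottom. For a matrix $E$ with columns $e_t$, put
$$G_j(a,v;E)=G\big((a^\top e_t)_{t\in S_j^+},(a^\top e_t)_{t\in S_j^-}\big),\qquad \Gamma_{\mathcal J}=\beta_N+9L_N|\mathcal J| .$$
The noise set $\mathcal W_N$ consists of all $E$ such that
$$\sum_{j\in\mathcal J}G_j(a,v;E)\le8\Gamma_{\mathcal J}\tag{6}$$
for all $a\in\mathcal A_M$, $v\in\mathcal V_M$ and $\mathcal J\subseteq\{0,\dots,J-1\}$. The parameter set is
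$$\Theta_N=\{\theta:X_N-\theta Z_N\in\mathcal W_N\}.$$
It depends only on the data and $\delta$.

**Proposition 1.** Under Assumption 1, with probability at least $1-\delta/2$ we have $\theta_*\in\Theta_N$ for all $N\ge2$.

*Proof:* A *configuration* is a deterministic choice of $M$, $N\le \sqrt M$, $a$, $v$, $\mathcal J$, and disjoint intervals of keys $I_j^\pm$ for $j\in\mathcal J$. Its constants $L_N,\beta_N$ are given by (5) with this $M$. Let $U^j$ and $V^j$ list $a^\top w_t$ at the first $2^j$ times whose keys fall in $I_j^+$ and $I_j^-$, padded as in Lemma 3. These are independent i.i.d. samples. Each sum in (6) with $E=W_N$ equals $\sum_{j\in\mathcal J}G(U^j,V^j)$ for some configuration.

There are at most $(2M+1)N\le e^{2L_N}$ possible keys, hence at most $e^{8L_N|\mathcal J|}$ choices of intervals. For fixed $M$, there are at most $e^{(n_x+n_z+2)L_N}$ choices of $(N,a,v,\mathcal J)$. Therefore
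$$\sum_{\text{configurations}}e^{L_N|\mathcal J|-\Gamma_{\mathcal J}}\le\sum_{M\ge1}\frac{\delta}{(3M)^2}\le\frac\delta2 .\tag{7}$$
By Lemma 2 a), Markov's inequality and $2^j+1\le e^{L_N}$, a given configuration violates (6) with probability at most $e^{L_N|\mathcal J|-\Gamma_{\mathcal J}}$. ∎

**Remark 1.** The constraints depend only on orderings of residuals, so $\Theta_N$ is a finite union of polyhedra. If it is nonempty and bounded, choose $\hat\theta\in\Theta_N$ and $R=\sup_{\theta\in\Theta_N}\|\theta-\hat\theta\|$. Then $\Theta_N$ is enclosed by the QMI $(\theta-\hat\theta)(\theta-\hat\theta)^\top\preceq R^2I$, and $R\le2\sup_{\theta\in\Theta_N}\|\theta-\theta_*\|$.

### B. Accuracy along arbitrary trajectories

Let $\bar w_N$ be the smallest number with $\mathbb P[\|w_t\|>\bar w_N]\le1/N$. It enters only a discretization term in the following main result.

**Theorem 2.** Under Assumption 1, the following holds with probability at least $1-\delta$, simultaneously for all $N\ge2$. The set $\Theta_N$ contains $\theta_*$. For any $\theta\in\Theta_N$ and any unit vector $a$, put
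$$s_t=a^\top(\theta_*-\theta)z_t,\qquad \rho=\frac{5\|\theta-\theta_*\|+\bar w_N}{N^2}.$$

a) For $1\le k\le N/2$, let $2r_k$ be the difference between the $k$th largest and the $k$th smallest of $s_0,\dots,s_{N-1}$. Then
$$r_k\le\omega_a\big(330\beta_N/k\big)+\rho .\tag{8}$$

b) If $\bar s$ is a median of $s_0,\dots,s_{N-1}$, then
$$\sum_{t<N}D_a\big(\tfrac12|s_t-\bar s|-\rho\big)\le130\beta_N+1152L_N\log_2N .\tag{9}$$

If $a$ is a coordinate vector, $\bar w_N$ may be replaced by zero.

*Proof:* We first bound the statistic from below for shifted noise. Fix a configuration with direction $a'$. For $j\in\mathcal J$ and $i\in\{0,\dots,N\}$ let
$$G_j^{(i)}=\inf\{G(U^j+h,V^j-h):D_{a'}(h)\ge i/N\}.$$
Lemma 2 b) and monotone convergence give $\mathbb E\exp(-G_j^{(i)}/8)\le\exp(-2^ji/(16N))$. There are at most $e^{L_N|\mathcal J|}$ ways to choose one level $i$ for each $j$. Markov's inequality and (7) therefore show that, with probability at least $1-\delta/2$,
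$$\sum_{j\in\mathcal J}G(U^j+h_j,V^j-h_j)\ge\frac12\sum_{j\in\mathcal J}2^j\Big(D_{a'}(h_j)-\frac1N\Big)-8\Gamma_{\mathcal J}\tag{10}$$
for all configurations and all real $h_j$. We work on this event and that of Proposition 1.

Put $\Delta=\theta_*-\theta$ and $\eta=\|\Delta\|/N^2$. The residuals of $\theta$ are $e_t=w_t+\Delta z_t$. Choose $a'\in\mathcal A_M$ within $1/M$ of $a$. With $\lambda=\|\Delta^\top a'\|$, choose $v\in\mathcal V_M$ such that $\|\Delta^\top a'-\lambda v\|\le\lambda/M$. Let
$$s_t'=a'^\top\Delta z_t,\qquad \tilde s_t=\lambda N^{-2}\lfloor N^2v^\top z_t\rfloor .$$
Then $|s_t-s_t'|\le\eta$ and $|s_t'-\tilde s_t|\le2\eta$. Moreover, $\tilde s_t$ is nondecreasing in the key.

Put $k_j=2^{j+1}-1$ and $h_j=r_{k_j}-5\eta$. Let $m_j$ be the midpoint of the $k_j$th largest and the $k_j$th smallest $s_t$. Since order statistics are 1-Lipschitz in the maximum norm,
$$s_t'\ge m_j+h_j\ \text{ on }S_j^+,\qquad s_t'\le m_j-h_j\ \text{ on }S_j^- .$$
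Monotonicity and shift invariance give $G_j(a',v;E)\ge G(U^j+h_j,V^j-h_j)$ for the realized configuration. Combining (6) and (10) yields
$$\sum_{j\in\mathcal J}2^j\big(D_{a'}(h_j)-1/N\big)\le32\Gamma_{\mathcal J}.$$

Next, $|(a-a')^\top w_t|\le\bar w_N/N^2$ except with probability at most $1/N$. Since $g_\psi$ is monotone with values in $[-3,1]$, this implies $D_{a'}(h)\ge D_a(h-\bar w_N/N^2)-4/N$. For a coordinate vector we take $a'=a$ and omit this step. As $\sum_j2^j\le N/2$, we obtain
$$\sum_{j\in\mathcal J}2^jD_a(r_{k_j}-\rho)\le32\big(\beta_N+9L_N|\mathcal J|\big)+\tfrac52 .\tag{11}$$

Given $k\le N/2$, let $j$ be the largest index with $k_j\le k$. Then $j<J$, $k\le4\cdot2^j$ and $r_k\le r_{k_j}$. Taking $\mathcal J=\{j\}$ and using $\beta_N\ge6L_N\ge14$ gives $kD_a(r_k-\rho)\le330\beta_N$, which is a).

For b), each $j$ corresponds to at most $2^{j+1}$ values of $k$. The $k$th largest and the $k$th smallest $s_t$ both lie within $2r_k$ of $\bar s$. Hence the left side of (9) is at most four times the left side of (11) with all $j$ included. Finally, $J\le\log_2N$. ∎

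For standard Gaussian noise, $D_a(h)$ is of order $\min\{h^2,1\}$ for $h\ge 0$. Then (9) bounds a sum of truncated squared prediction errors, much as a self-normalized bound does. If the density jumps at an end of its support, the same set obeys a bound on the sum of truncated absolute errors. Centering is unavoidable, because a constant offset can be absorbed into an unknown noise law.

### C. Convergence speed

To pass from predictions to parameters, the regressors must not concentrate near an affine hyperplane.

**Definition 1.** Let $p>0$ and $0<\mu\le b\le\infty$. Call a time $t$ *admissible* if $\|z_t\|\le b$. A block of $n$ consecutive times is *$(p,\mu,b)$-exciting* if, for every unit vector $v$ and every $c\in\mathbb R$, at least $2pn$ of its admissible times satisfy $|v^\top z_t-c|>\mu$.

This small-ball condition neither implies nor follows from (2), and it excludes constant features. Section IV verifies it for ergodic systems.

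Put $m=\lceil pn\rceil$ and let $c-\mu$ be the $m$th smallest admissible value of $v^\top z_t$. Fewer than $pn$ admissible values lie below $c-\mu$, so more than $pn$ lie above $c+\mu$. Thus $|c|\le b$, and
$$\text{for each sign, at least $m$ admissible times satisfy }\pm(v^\top z_t-c)\ge\mu .\tag{12}$$

**Corollary 1.** Let $A$ be invertible with unit rows $a_i^\top$, and put $\chi=\sqrt{n_x}\|A^{-1}\|$. On the event of Theorem 2, if the first $N$ times are $(p,\mu,\infty)$-exciting and $N^2\ge10\chi/\mu$, then
$$\sup_{\theta\in\Theta_N}\|\theta-\theta_*\|\le\frac{2\chi}{\mu}\Big(\max_i\omega_{a_i}\Big(\frac{330\beta_N}{pN}\Big)+\frac{\bar w_N}{N^2}\Big).\tag{13}$$
For $A=I$, the last term may be omitted.

*Proof:* By (12), $r_{\lceil pN\rceil}\ge\mu\|\Delta^\top a\|$. Apply (8) to each $a_i$, use $\|\Delta\|\le\chi\max_i\|\Delta^\top a_i\|$, and move the term containing $\|\Delta\|$ to the left. ∎

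The set $\Theta_N$ does not use $A$, $p$ or $\mu$, so it benefits from the most informative noise directions without knowing them. The constants $p$ and $\mu\le1$ may also decay with $N$. By Lemma 1 a), on this event $\Theta_N$ converges to $\theta_*$ for every law whenever $\beta_N=o(p\mu^2N)$. No passage to a subsequence is needed, in contrast to [1, Theorem 2].

For polynomially growing regressors, $\beta_N=\mathcal O(\log N)$. We now remove this logarithm when $p$, $\mu$ and $b<\infty$ are given. Fix a unit vector $a$ and write
$$\vartheta_*=\theta_*^\top a,\qquad \xi_t=a^\top w_t,\qquad e_t(\vartheta)=a^\top x_{t+1}-\vartheta^\top z_t .$$
Put
$$K=(833b/\mu)^{n_z+1},\qquad\beta=\log(2K/\delta),\qquad\varepsilon=\frac{12000\,\beta}{pN}.$$
Suppose $\varepsilon<\frac1{16}$, and let $Q$ be the largest integer with $4^{Q-1}\varepsilon<\frac1{16}$. We run stages $j=Q,\dots,1$ in this order. Stage $j$ uses the next two blocks of length $n_j=\lfloor2^{-j-1}N\rfloor\ge\sqrt N$, with $m=\lceil pn_j\rceil$ and $L=\beta+j$. It updates a ball $\mathcal B$ of radius $R$ as follows.

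1. Put $h=\mu R/208$. Take an $h/b$-net $\mathcal G\subset\mathcal B$ with at most $(1+416b/\mu)^{n_z}$ points, and let $\mathcal C=h\mathbb Z\cap[-2Rb,2Rb]$. Then $|\mathcal G||\mathcal C|\le K$.

2. For $\vartheta'\in\mathcal G$, let $e$ list $e_t(\vartheta')$ at the first $m$ admissible times of the first block. Let $\psi_{\vartheta'}$ attain $G(e+2h,e-2h)$. If there are too few such times, put $\psi_{\vartheta'}=0$.

3. For $\vartheta,\vartheta'\in\mathcal G$ and $c\in\mathcal C$, let $S^\pm$ be the first $m$ admissible times of the second block with $\pm((\vartheta'-\vartheta)^\top z_t-c)\ge5h$. Discard $\vartheta$ if, for some $(\vartheta',c)$, both sets have $m$ elements and
$$T=\prod_{t\in S^+}\Big(1+\frac{\psi_{\vartheta'}(e_t(\vartheta)-c-h)}{50}\Big)\prod_{t\in S^-}\Big(1-\frac{\psi_{\vartheta'}(e_t(\vartheta)-c+h)}{50}\Big)>e^L .$$

4. Center the new ball at a surviving point. Its radius is $h/b$ plus the largest distance from the center to a survivor. Keep $\mathcal B$ if nothing survives or this radius exceeds $R$.

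**Theorem 3.** Let Assumption 1 hold, let $\varepsilon<\frac1{16}$, and start from an $\mathcal F_0$-measurable ball of radius $R_0>0$ containing $\vartheta_*$. With probability at least $1-\delta$, the final ball contains $\vartheta_*$ and, if all blocks are $(p,\mu,b)$-exciting, its radius is at most
$$\max\Big\{\frac{208}{\mu}\,\bar\omega,\ 256\,\varepsilon^2R_0\Big\},\qquad\bar\omega=\max_{0\le i<Q}16^{-i}\omega_a(4^i\varepsilon).\tag{14}$$
For every law, $\bar\omega\le4\sigma\sqrt\varepsilon$ with $\sigma$ as in Lemma 1 a). If $a^\top w_t$ has a log-concave density, then $\bar\omega=\omega_a(\varepsilon)$.

*Proof:* Condition on the past at the start of stage $j$, and suppose $\vartheta_*\in\mathcal B$. Let $\vartheta_\circ\in\mathcal G$ be nearest to $\vartheta_*$. Then $|e_t(\vartheta_\circ)-\xi_t|\le h$ at admissible times. All expectations below refer to the padded lists of Lemma 3.

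*The point $\vartheta_\circ$ survives.* For $\vartheta=\vartheta_\circ$, replacing each argument of $\psi_{\vartheta'}$ by $\xi_t-c$ can only increase $T$. Given the first block, the resulting product has mean $(1+y)^m(1-y)^m\le1$, where $y=\mathbb E\psi_{\vartheta'}(\xi-c)/50$. Hence $\vartheta_\circ$ is discarded with probability at most $Ke^{-L}$. If it survives, the updated ball contains $\vartheta_*$.

*Distant points are discarded.* Suppose $h>\omega_a(4^{j-1}\varepsilon)$. Since $L\le2^j\beta$ and $m\ge2^{-j-2}pN$, we have $mD_a(h)\ge700L$. For $\psi=\psi_{\vartheta_\circ}$ put
$$\ell(x)=\psi(x+3h)-\psi(x-3h),\qquad q(x)=\psi(x+3h)^2+\psi(x-3h)^2.\tag{15}$$
Except with probability $7e^{-L}$, Lemma 4 (Appendix) gives $m\,\mathbb E[\ell-q/48]\ge100L$ whenever the first block has $m$ admissible times.

In a test with $\vartheta'=\vartheta_\circ$, the argument of $\psi$ is at least $\xi_t+3h$ on $S^+$ and at most $\xi_t-3h$ on $S^-$. Let $T_0\le T$ be the product with these arguments. For $|y|\le\frac1{50}$ we have $(1+y)^{-1}\le1-y+\frac{50}{49}y^2$. Given such a first block, it follows that
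$$\mathbb E[1/T_0]\le\exp\big(-\tfrac m{50}\mathbb E[\ell-q/49]\big)\le e^{-2L}.$$
Thus, except with probability $Ke^{-L}$, every such test with two full sets discards its point.

If $\|\vartheta-\vartheta_\circ\|\ge6h/\mu$ and the second block is exciting, then (12) provides a level in $[-2Rb,2Rb]$ with margin $6h$ on both sides. Rounding it toward zero into $\mathcal C$ makes both sets full. All survivors therefore lie within $6R/208$ of $\vartheta_\circ$, and the new radius is at most $13R/208=R/16$.

*Iteration.* If instead $h\le\omega_a(4^{j-1}\varepsilon)$, the radius does not increase. In both cases it is at most $\max\{R/16,\ 208\,\omega_a(4^{j-1}\varepsilon)/\mu\}$ after the stage. Iterating gives (14). The total failure probability is at most $\sum_{j\ge1}3Ke^{-\beta-j}\le\delta$. The statements about $\bar\omega$ follow from Lemma 1 a) and c). ∎

No prior knowledge of $\theta_*$ is needed. At the cost of another $\delta$, the initial ball can be taken from the set of Section III-A for a preceding segment of $\lceil\sqrt N\rceil$ samples. If that segment is exciting and the regressors grow polynomially, Corollary 1 gives $R_0=\mathcal O(1)$. The radius (14) is then $\mathcal O(N^{-1/2})$ for every law. For log-concave laws it is $\mathcal O(\omega_a(1/N))$, since Lemma 1 c) also shows that $\omega_a(1/N)$ is at least of order $1/N$.

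Running the refinement for each coordinate at level $\delta/n_x$ gives centers $\hat\vartheta_i$ and radii $R_i$. Let $\hat\theta$ have rows $\hat\vartheta_i^\top$. By Cauchy–Schwarz, these balls are enclosed by the QMI
$$(\theta-\hat\theta)(\theta-\hat\theta)^\top\preceq n_x\operatorname{diag}(R_1^2,\dots,R_{n_x}^2).$$

**Remark 2.** Suppose Assumption 1, the noise assumptions of [1] and (2) hold, but the data are not exciting in the sense of Definition 1. Intersecting our sets with the self-normalized set of [5], with regularizer $NI$, still gives radius $\mathcal O(N^{-1/2})$. This fallback is known and is not claimed here.

### D. Lower bounds

The first bound uses Le Cam's two-point method. It shows that no method can reliably exclude a parameter for which the uncentered version of the sum in (9) is small.

**Proposition 2.** Let Assumption 1 hold, with an initial state and an input rule that do not depend on the parameter. Suppose $Aw_t$ has independent components with log-concave densities, where $A$ is invertible with unit rows $a_i^\top$. Let $\hat\Theta$ be any set estimator with coverage at least $1-\delta$ at every parameter. It may use the noise law. Then for every $\theta$ and $\gamma\in(0,1)$,
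$$\mathbb P\Big[\theta\notin\hat\Theta\ \text{ and }\ \sum_{t<N}\sum_iD_{a_i}\big(\tfrac12|a_i^\top(\theta_*-\theta)z_t|\big)\le\gamma\Big]\le\delta+\sqrt{2\gamma}.\tag{16}$$
Suppose also that the upper bound in (2) holds with probability at least $1-\delta$. Then for each $i$, with probability at least $\frac34-2\delta$, the set $\hat\Theta$ contains a $\theta$ with
$$\|(\theta-\theta_*)^\top a_i\|=c_4^{-1/2}\,\omega_{a_i}\big(1/(128N)\big).\tag{17}$$

*Proof:* Let $d_t$ be the inner sum in (16). By Lemma 1 c), the transition laws under $\theta$ and $\theta_*$ at time $t$ have Hellinger affinity at least $1-d_t$. Consider the auxiliary system that uses $\theta$ at time $t$ if $d_0+\dots+d_t\le\gamma$, and $\theta_*$ otherwise.

By backward induction, the conditional affinity between its remaining trajectory and the true one is at least one minus the unused part of $\gamma$. The two trajectory laws thus have affinity at least $1-\gamma$, and total variation distance at most $\sqrt{2\gamma}$. On the event in (16), the auxiliary law agrees with the law under $\theta$. The latter gives this event probability at most $\delta$, which proves (16).

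For (17), put $h=\frac12\omega_{a_i}(1/(128N))$ and fix a unit vector $v$. Choose $\theta$ so that $A(\theta_*-\theta)$ has $i$th row $2hv^\top/\sqrt{c_4}$ and is zero elsewhere. The argument above also applies with $d_t=H^2(2hv^\top z_t/\sqrt{c_4})$, where $H$ belongs to the $i$th component. Monotonicity and the triangle inequality for $H$ give
$$d_t\le2\big(1+(v^\top z_t)^2/c_4\big)H^2(2h).$$
Under the upper bound in (2), $\sum_td_t\le4ND_{a_i}(h)\le\frac1{32}$. Take $\gamma=\frac1{32}$. ∎

By Lemma 1 c), the bound (17) has the same order in $N$ as Theorem 3 when the directions $a_i$ are known. This includes noise with independent coordinates. If the directions are unknown, Corollary 1 matches (17) within a factor $\mathcal O(\log N)$.

The second bound is an instance of Ingster's mixture argument [19]. It explains why $\mathcal W_N$ has to depend on the regressors.

**Proposition 3.** Let $x_{t+1}=\theta_*u_t+w_t$, with i.i.d. $w_t\sim\mathcal N(0,1)$ and independent uniform signs $u_t$. Let $\mathcal W\subset\mathbb R^N$ be any fixed Borel set with $\mathbb P[W_N\in\mathcal W]\ge1-\delta$. With probability at least $1-\delta^{1/4}$, the set $\{\theta:X_N-\theta Z_N\in\mathcal W\}$ contains a point at distance $r=(\log(1/\delta)/N)^{1/4}$ from $\theta_*$.

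*Proof:* The residuals of $\theta_*-r$ are i.i.d., with density $e^{-r^2/2}\cosh(rx)$ relative to $\mathcal N(0,1)$. The second moment of this density is $\cosh(r^2)\le e^{r^4/2}$. By Cauchy–Schwarz, the residual vector lies outside $\mathcal W$ with probability at most $(\delta e^{Nr^4/2})^{1/2}=\delta^{1/4}$. ∎

This system satisfies all assumptions of [1]. Its exponent is therefore sharp, and adding a lower bound on the sample covariance, as proposed there, cannot improve it.

## IV. Analytical Evaluation

We compare rates analytically and report no simulations.

*Excitation:* Suppose the time averages of $z_t$ obey the ergodic theorem, with a limit law not supported on an affine hyperplane. Choose $n_z+1$ affinely independent points of its support. For small $\mu$ and small balls around these points, no slab of width $2\mu$ meets all the balls. Each ball is visited with positive frequency. Every block used in Section III-C ends before a fixed multiple of its length. Hence there are $p,\mu,b$ for which, almost surely, all these blocks are exciting once $N$ is large.

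*Nonlinear system:* Consider the example of [1],
$$x_{t+1}=0.9x_t-1.5\sin x_t+0.5u_t+w_t,\qquad z_t=[x_t,\ \sin x_t,\ u_t]^\top,$$
with $x_0=0$, i.i.d. Gaussian inputs independent of the noise, and $\mathbb E|w_t|^{1/2}<\infty$. The transition density is positive and continuous, and $|x|^{1/2}$ is a Foster–Lyapunov function. The chain is thus positive Harris recurrent. Since $1,x,\sin x,u$ are linearly independent, the preceding argument applies. The bound $\sup_t\mathbb E\|z_t\|^{1/2}<\infty$ and the Borel–Cantelli lemma give polynomial growth.

For fixed $\delta$, Lemma 1 gives the following orders for the radius. The first three laws are centered and normalized.

| Noise law | Bound of [1] | Bound from [5] | Theorem 3 |
|---|---|---|---|
| Gaussian | $N^{-1/4}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| Half-normal or uniform | $N^{-1/4}$ | $N^{-1/2}$ | $N^{-1}$ |
| Density $\propto x^{\alpha-1}e^{-x^2/2}$ on $x>0$, $1<\alpha<2$ | $N^{-1/4}$ | $N^{-1/2}$ | $N^{-1/\alpha}$ |
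| Cauchy | not covered | not covered | $N^{-1/2}$ |

The half-normal law is sub-Gaussian with unbounded support, which is the setting of [1]. It admits the same $1/N$ rate as SME with a known tight noise bound.

## V. Conclusion

For systems that are linear in the parameters, with causal inputs and i.i.d. noise, we constructed uncertainty sets that are valid for every noise law and whose size adapts to that law. Under small-ball excitation with known constants and an upper PE bound, the refined sets have the optimal order in $N$ for independent log-concave noise components.

The constants are large, and the number of constraints is exponential in the dimension. The bounds do not give convergence for exponentially growing trajectories. Optimality is not claimed for general multivariate or non-log-concave noise. A convex, polynomial-time construction with the same guarantees would be the natural next step.

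## Appendix

**Lemma 4.** Let $\xi_1,\dots,\xi_m$ be i.i.d. copies of $\xi$, and fix $h>0$ and $L\ge2$. With probability at least $1-7e^{-L}$, the following holds for every $e$ with $\max_i|e_i-\xi_i|\le h$ and every $\psi$ attaining $G(e+2h,e-2h)$. The functions (15) satisfy
$$m\,\mathbb E[\ell(\xi)-q(\xi)/48]\ge mD(h)/6-10L,$$
where the expectation is over a fresh copy $\xi$.

*Proof:* Let $P$ be the law of $\xi$ and let $\nu(I)$ count the sample points in $I$. We first prove two counting bounds. By the quantile transform, it suffices to prove them for the uniform law on $[0,1]$.

First, except with probability $4e^{-L}$, every half-line $I$ satisfies
$$mP(I)\le4\nu(I)+8L.\tag{18}$$
Indeed, consider the open end intervals of length $8L2^k/m\le1$ for $k\ge0$. By Chernoff's bound, each contains less than half its expected count with probability at most $e^{-2^kL}$. Sum over $k$ and both ends. A half-line with $mP(I)\ge8L$ contains such an interval of at least half its mass.

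Second, except with probability $2e^{-L}$, every interval $I$ satisfies
$$\nu(I)\le3mP(I)+2\log(1+m\pi_I)+L+6,\tag{19}$$
where $\pi_I$ may be the mass on either side of $I$. For integers $i\ge0$ and $k\ge1$, the count in $[i/m,(i+k)/m]$ satisfies $\mathbb Ee^\nu\le e^{2k}$. It therefore exceeds $3k+2\log(1+i)+L$ with probability at most $e^{-L-k}(1+i)^{-2}$. These probabilities sum to at most $e^{-L}$. With $\pi_I$ the mass on the left, $I$ lies in such an interval with $i=\lfloor m\pi_I\rfloor$ and $k\le mP(I)+2$. The right side is symmetric.

Now let $\psi\in\Psi$ be arbitrary, with positive and negative parts $\psi^\pm$. The function $q$ is the sum of the four functions $\psi^\pm(\cdot\pm3h)^2$. Each is a mixture of half-line indicators of total weight at most one. Hence (18) gives
$$m\mathbb Eq\le4\sum_iq(\xi_i)+32L.\tag{20}$$

Next, write
$$\psi^+(x+3h)-\psi^+(x-3h)=\int_0^1\mathbf 1\{x\in I_u\}\,du,\qquad I_u=\{x:\psi(x-3h)\le u<\psi(x+3h)\}.$$
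The mass to the right of a nonempty $I_u$ is $\pi_u=\mathbb P[\psi(\xi-3h)>u]$. For $y\ge0$ and $0<u\le1$ we have $2\log(1+y)\le uy/8+2\log(16/u)$. Therefore
$$\int_0^12\log(1+m\pi_u)\,du\le\frac m{16}\mathbb E\,\psi^+(\xi-3h)^2+8 .$$
This step keeps $\log m$ out of the bound. Integrate (19) over $u$, and treat $\psi^-$ in the same way using the mass on the left. The result is
$$\sum_i\ell(\xi_i)\le3m\mathbb E\ell+\frac m{16}\mathbb Eq+2L+28 .$$
Together with (20), this gives, for all $\psi\in\Psi$,
$$\sum_ig_\psi(\xi_i+3h,\xi_i-3h)\le3m\,\mathbb E[\ell-q/48]+6L+28.\tag{21}$$

If $\psi$ attains $G(e+2h,e-2h)$, monotonicity bounds the left side of (21) from below by
$$G(e+2h,e-2h)\ge G\big((\xi_i+h)_i,(\xi_i-h)_i\big).$$
By Lemma 2 b), this is at least $mD(h)/2-8L$ except with probability $e^{-L}$. Since $14L+28\le30L$, the claim follows. ∎
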